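# Optimal Stationary Policies for Two Environments: ∃ℝ-Completeness and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of choosing one stationary randomized policy for two Markov decision processes. Deciding whether such a policy reaches a given value is complete for the existential theory of the reals (∃ℝ), for both the average and the worst-case criterion. This closes the gap between NP-hardness and PSPACE left by Raskin and Sankur (2014). Hardness holds for every fixed discount factor, with two actions, a common reward, and kernels arbitrarily close to uniform. It also holds for the worst-case criterion over a finite horizon, and for a single MDP evaluated with two discount factors. Our starting point is the observation of Labbi et al. (2025) that averaging two well-behaved value functions can force the optimal policy to randomize. We show that this effect can enforce any bounded system of quadratic equations. As a result, the set of optimal policies can have the topology of any nonempty compact real algebraic set defined over ℚ.

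## 1 INTRODUCTION

In federated reinforcement learning, robust control and verification, a single policy often has to serve several environments. The policy is usually required to be stationary, so that its action distribution depends only on the current state. For one environment, the best stationary policy is found by linear programming. For two, the exact complexity has, to our knowledge, remained open. Raskin and Sankur (2014) proved that the threshold problem is NP-hard and lies in PSPACE. The recent two-kernel lower bound of Li (2025) is again NP-hardness. It was not known whether a good policy always has a short certificate.

We show that the problem is ∃ℝ-complete, that is, polynomial-time equivalent to deciding whether a system of polynomial equations has a real solution. It is therefore not in NP unless NP = ∃ℝ, and not PSPACE-hard unless ∃ℝ = PSPACE.

**Table 1: Comparison with prior work.** Policies are randomized, and stationary (Markov when the horizon is finite).

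| Problem | Prior work | This paper |
|---|---|---|
| Two environments, reachability in both | NP-hard, in PSPACE (Raskin and Sankur, 2014) | ∃ℝ-complete, even if acyclic |
| Two kernels, worst-case value | NP-hard (Li, 2025) | ∃ℝ-complete, discounted or finite horizon |
| Average discounted value | NP-hard (Buchholz and Scheftelowitsch, 2019) | ∃ℝ-complete with two near-uniform kernels |
| One MDP, several discount factors | NP-hard with side constraints (Feinberg, 2000) | ∃ℝ-complete with two factors and no constraints |

Known ∃ℝ-hardness proofs for Markov models read the same parameter at many states. With two environments, each action probability is read only twice, once by each agent, and no side constraints are available for making copies of it. All equations must be enforced by the objective itself.

The tool we need comes from Labbi et al. (2025). They observe that each agent's value satisfies a Łojasiewicz inequality and has a deterministic maximizer, whereas the average may do neither. Their examples use a self-loop whose probability depends on the action differently for the two agents. After a change of variable, their basic example is the inequality $X+1/X\ge2$. We replace it by a four-variable inequality whose equality case is a curve. Each copy of that curve stores one real number.

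Our contributions are the following.

- We prove ∃ℝ-completeness for two discounted environments, at every fixed discount factor and every positive level of heterogeneity (Theorem 5.2).
- We prove it for worst-case reachability in two acyclic environments (Theorem 5.3), and for one MDP with two discount factors (Theorem 5.4).
- We show that sets of optimal policies are universal (Corollary 6.1), and that three natural restrictions bring the problem back into NP (Proposition 6.2).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the algebraic construction, which Section 5 realizes with MDPs. Section 6 draws structural consequences. Complete proofs are in the supplementary materials.

## 2 RELATED WORK

**Multiple Environments.** Raskin and Sankur (2014, Theorems 23 and 28 of the arXiv version) give the bounds in the first row of Table 1. Later work on their model treats qualitative objectives and approximation for history-dependent policies (Chatterjee et al., 2025; Bordais and Raskin, 2026). Weighted sums of values were shown to be NP-hard by Buchholz and Scheftelowitsch (2019) and, over a finite horizon, by Steimle et al. (2021). The same objective underlies heterogeneous federated RL (Jin et al., 2022; Labbi et al., 2025). Criteria with several discount factors were studied by Feinberg and Shwartz (1994) and Feinberg (2000).

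**Robust MDPs.** A pair of kernels is the smallest non-rectangular uncertainty set. Li (2025) proves NP-hardness for such pairs and randomized Markov policies. Grand-Clément (2026) surveys the area and shows that optimal stationary policies can be irrational. Other recent results relate exact thresholds to PosSLP (arXiv:2612.22698) and prove real-algebraic hardness for policy portfolios over continuous uncertainty sets (Engelen et al., 2026).

**The Existential Theory of the Reals.** Optimizing memoryless POMDP policies is NP-hard and square-root-sum-hard (Vlassis et al., 2012), and its algebraic degree was studied by Müller and Montúfar (2022). Junges et al. (2021) prove ∃ℝ-completeness for parametric Markov models, and Gimbert et al. (2020) for games with imperfect recall. Both models allow a variable to be read many times. Encoding multiplication through addition and inversion, as in Lemma 4.1, is an idea of Abrahamsen et al. (2022). Our universality statement follows the pattern of Mnëv (1988) and Datta (2003). The new ingredients are Lemma 4.2 and its realizations by two agents.

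## 3 PRELIMINARIES

**Problem Setting.** Two agents $c\in\{1,2\}$ share finite state and action spaces $\mathcal S,\mathcal A$, a reward $r$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Agent $c$ has kernel $P_c$. All data are rational and written in binary. A stationary policy $\pi$ assigns a distribution $\pi(\cdot|s)$ to each state. Its normalized occupancy $d_c^\pi$ is the unique solution of

$$d(t)=(1-\gamma)\rho(t)+\gamma\sum_{s,a}d(s)\,\pi(a|s)\,P_c(t|s,a),\tag{1}$$

and its normalized value is $J_c(\pi)=\sum_{s,a}d_c^\pi(s)\pi(a|s)r(s,a)$. Given a rational threshold $\theta$, we consider two problems.

- **Average:** is there a stationary $\pi$ with $\frac12(J_1(\pi)+J_2(\pi))\ge\theta$?
- **Worst-Case:** is there a stationary $\pi$ with $\min\{J_1(\pi),J_2(\pi)\}\ge\theta$?

In the *reachability* variant, $J_c$ is the probability of reaching a target state. In the *finite-horizon* variant, $J_c$ is the expected total reward over $H$ steps, with $H$ in unary, and the policy may depend on time.

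**The Class ∃ℝ.** This class consists of the problems that reduce in polynomial time to the truth of an existential sentence over $(\mathbb R,+,\times,<)$. It contains NP and is contained in PSPACE (Canny, 1988). Our hardness proofs use one external result.

**Fact 3.1** (Schaefer, 2013). *Deciding whether finitely many polynomials of degree at most two with integer coefficients have a common zero in the closed unit ball is ∃ℝ-complete.*

A *bounded system* is a finite family of rational polynomials of degree at most two whose real zero set $Z$ lies in $[-1,1]^n$. Adding a variable $z_0$ and the equation $z_0^2+\sum_i z_i^2=1$ turns an instance of Fact 3.1 into a bounded system. Deciding whether $Z\neq\emptyset$ is thus ∃ℝ-hard for bounded systems.

**Two-Agent (Non-)Regularity.** In the example of Labbi et al. (2025, Section 6), one action leads from the initial state to an absorbing rewarding state, while the other action loops. The two actions swap roles between the agents. If the first action has probability $q$, the occupancies of the initial state are $(1-\gamma)/e_1$ and $(1-\gamma)/e_2$, where $e_1=1-\gamma(1-q)$ and $e_2=1-\gamma q$. Since $e_1+e_2=2-\gamma$,

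$$\frac1{e_1}+\frac1{e_2}=\frac{2+X+1/X}{2-\gamma},\qquad X=\frac{e_1}{e_2}.$$

Each value is monotone in $q$, but their average is maximized only at $X=1$. The two agents can therefore enforce an equation when one pays $X$ and the other pays $1/X$. We next extend this principle to systems of equations.

## 4 POLYNOMIAL SYSTEMS AS SUMS OF TWO COSTS

**Inversion Form.** Fix a bounded system in $n\ge1$ variables. Let $\mathcal I$ contain the pairs $(i,i)$ for $i\le n$, and the pairs $(i,j)$ with $i<j$ such that $z_iz_j$ occurs in the system. Set $p=3|\mathcal I|$. Inverses of vectors are taken coordinatewise.

**Lemma 4.1.** *Given a rational $\delta\in(0,1/10]$, one can compute in polynomial time a rational affine map $f(\alpha)=f_0+B(\alpha-\mathbf 1)$ on $\mathbb R^{2p}$ with the following properties.*

1. *The set $\Xi=\{\xi\in(0,\infty)^p: f(\xi,\xi^{-1})=0\}$ is the image of $Z$ under a polynomial map whose first $n$ coordinates are $1+\delta z_i/4$.*
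2. *If $\xi\in\Xi$, all coordinates of $\xi$ and $\xi^{-1}$ lie in $[1-\delta/3,\,1+\delta/3]$.*
3. *$\|f_0\|_1\le1/4$ and $\sum_{j,k}|B_{jk}|\le1/4$.*

**The Copying Inequality.** We would like to use the penalty $\|f\|^2$, but an agent cannot multiply an action probability by itself. We therefore use two vectors $\alpha=(x,y)$ and $\alpha'=(x',y')$ in $[1-\delta,1+\delta]^{2p}$, both meant to equal $(\xi,\xi^{-1})$. They are tied together by the inequality

$$\underbrace{x_iy_i'+x_i'y_i}_{\text{agent 1}}+\underbrace{\frac1{x_iy_i}+\frac1{x_i'y_i'}}_{\text{agent 2}}\ \ge\ 4.$$

The four terms have product one, so equality holds exactly when $x_i=x_i'$ and $y_i=y_i'=1/x_i$. Agent 1's share is bilinear in $(\alpha,\alpha')$. It remains affine in each of the two vectors when we add $\langle f(\alpha),f(\alpha')\rangle$. For $X=(\alpha,\alpha')$, define

$$\Phi(X)=\sum_{i=1}^p(x_iy_i'+x_i'y_i-2)+\langle f(\alpha),f(\alpha')\rangle,\qquad \Psi_h(X)=\sum_{i=1}^p\big(h(x_iy_i)+h(x_i'y_i')\big).$$

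We use two choices of $h$:

$$h_{\rm inv}(u)=\frac1u-1,\qquad h_{\log}(u)=-\frac12\log(2u-1).$$

The first will be produced by self-loops, and the second by an acyclic MDP.

**Lemma 4.2.** *Let $h\in\{h_{\rm inv},h_{\log}\}$. On $[1-\delta,1+\delta]^{4p}$ we have $\Phi+\Psi_h\ge0$. Equality holds exactly on*

$$\mathcal X=\{(\xi,\xi^{-1},\xi,\xi^{-1}):\xi\in\Xi\},$$

*and on this set $\Phi=\Psi_h=0$.*

***Sketch of proof.*** We have $2\langle f(\alpha),f(\alpha')\rangle=\|f(\alpha)\|^2+\|f(\alpha')\|^2-\|B(\alpha-\alpha')\|^2$. A quantitative form of the copying inequality dominates the negative term, because $B$ is small. ∎

We prove both lemmas in Appendix A. Since the two costs vanish separately on $\mathcal X$, one construction will serve both the average and the worst-case criterion.

## 5 ANALYSIS OF TWO-ENVIRONMENT PROBLEMS

We use one *decision state* for each coordinate of $X$. The coordinates of $\alpha$ correspond to states $k\in U=\{1,\dots,2p\}$, and those of $\alpha'$ to states $k'\in U'$. There are two further states $\top$ and $\bot$, at which the action has no effect. The actions are $a\in\{-1,+1\}$. A policy determines

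$$m_s=\pi(+1|s)-\pi(-1|s),\qquad X_s=1+\delta m_s\qquad(s\in U\cup U').$$

We identify policies that agree on the decision states. Then $\pi\mapsto X$ is an affine bijection onto $[1-\delta,1+\delta]^{4p}$. Let $\Pi_Z$ be the preimage of $\mathcal X$. By Lemma 4.1, $\Pi_Z$ is homeomorphic to $Z$, and all action probabilities of its policies lie in $[1/3,2/3]$.

### 5.1 Discounted Values

Let $\mathcal S=U\cup U'\cup\{\top,\bot\}$ and $N=|\mathcal S|=4p+2$. We first produce the two costs with signed weights.

**Lemma 5.1.** *Given rationals $\lambda_1,\lambda_2\in(0,1]$, one can compute in polynomial time $W_1,W_2:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb Q$ with $\sum_tW_c(s,a,t)=0$, $|W_c|\le4N\delta$, and $W_c(s,\cdot,\cdot)=0$ for $s\in\{\top,\bot\}$, such that the following holds. For every policy, any solutions $D_1,D_2$ of*

$$D_c(t)=1+\sum_{s,a}D_c(s)\,\pi(a|s)\,W_c(s,a,t)\qquad(t\in\mathcal S)\tag{2}$$

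*satisfy $D_1(\top)=1-\lambda_1\delta\,\Phi(X)$ and $D_2(\top)=1-\lambda_2\delta\,\Psi_{h_{\rm inv}}(X)$.*

Adding these weights to the uniform kernel gives our main result.

**Theorem 5.2 (Two discounted environments).** *Fix rationals $\gamma,\varepsilon\in(0,1)$. From a bounded system one can construct in polynomial time an instance with $N$ states, two actions, uniform $\rho$, reward $r=\mathbf 1_\top$, and*

$$\frac{1-\varepsilon}N\le P_c(t|s,a)\le\frac{1+\varepsilon}N\quad\text{for all }c,s,a,t,$$

*such that every stationary policy satisfies $\frac12(J_1+J_2)\le1/N$. Equality holds exactly on $\Pi_Z$, where $J_1=J_2=1/N$. Consequently, Average and Worst-Case are ∃ℝ-complete, even on such instances.*

***Sketch of proof.*** Take $P_c=1/N+W_c/\gamma$ with $\delta$ small. The uniform part sends the same mass to every state under every policy. Equation (1) then becomes (2) for $D_c=Nd_c^\pi$, and Lemma 4.2 applies. ∎

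We prove the lemma and the theorem in Appendix B. Taken alone, each of these environments is easy. It satisfies the Łojasiewicz inequality of Mei et al. (2020), and all ratios of occupancies are at most $(1+\varepsilon)/(1-\varepsilon)$. The policies in $\Pi_Z$ have finite logits, so the theorem also covers the softmax parameterization. It extends to any fixed number $M\ge2$ of agents, by adding agents with the uniform kernel.

### 5.2 Acyclic Environments

Without loops, agent 2 cannot produce inverses. It can still produce a long product, and under the worst-case criterion this is enough.

**Theorem 5.3 (Reachability and finite horizon).** *The reachability and finite-horizon variants of Worst-Case are ∃ℝ-complete. Hardness holds with two actions, even when the union of the two transition graphs is acyclic apart from absorbing states.*

***Sketch of proof.*** With $\theta=16^{-p}$, we build acyclic environments in which $J_1=\theta(1-\Phi/(4p))$ and $J_2=\theta\exp(-2\Psi_{h_{\log}})$. Both values reach $\theta$ exactly when both costs are nonpositive, which happens only on $\Pi_Z$. ∎

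The proof is in Appendix C. The reachability variant is the memoryless problem of Raskin and Sankur (2014).

### 5.3 One Environment, Two Discount Factors

For a single MDP, write $V_\gamma(\pi)=\mathbb E^\pi\sum_{j\ge0}\gamma^jr(S_j,A_j)$.

**Theorem 5.4 (Two discount factors).** *Fix rationals $0<\gamma_1<\gamma_2<1$. Given an MDP and $\theta$, deciding whether a stationary policy satisfies $V_{\gamma_1}+V_{\gamma_2}\ge\theta$ is ∃ℝ-complete. So is deciding, given $\theta_1,\theta_2$, whether one satisfies both $V_{\gamma_1}\ge\theta_1$ and $V_{\gamma_2}\ge\theta_2$.*

***Sketch of proof.*** Split each transition into a direct route and a route delayed by one step. The two discount factors weigh these routes differently, so one kernel can realize both $W_1$ and $W_2$. ∎

The proof is in Appendix D.

## 6 STRUCTURE OF OPTIMAL POLICIES

Labbi et al. (2025) show that optimal common policies may have to be stochastic. Our construction shows how complicated they can be.

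**Corollary 6.1 (Universality).** *Among the instances of Theorem 5.2, and for both criteria:*

1. *Every nonempty compact real algebraic set defined over $\mathbb Q$ is homeomorphic to the set of optimal stationary policies of some instance.*
2. *For every real algebraic number $\omega$, there are an instance and a positive integer $K$ such that every optimal policy plays a specified action at a specified state with probability $\frac12+\frac{\omega}{8K}$.*
3. *For every $n$, there is an instance with $12n+2$ states in which every optimal policy has an entry of algebraic degree $2^n$.*

The next result explains why our constructions need loops, a growing horizon, or different dynamics. Its first item is known (Steimle et al., 2021).

**Proposition 6.2.** *The following problems are in NP:*

1. *finite-horizon Average;*
2. *finite-horizon Worst-Case, for each fixed horizon;*
3. *discounted Average with $P_1=P_2$, even if the agents have different rewards and initial distributions.*

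Both statements are proved in Appendix E.

**Remark 6.3 (Partial observation).** An instance of Average is a POMDP on $\{1,2\}\times\mathcal S$ in which only the second coordinate is observed. Optimizing a memoryless POMDP policy is thus ∃ℝ-complete as soon as two states may share an observation.

## 7 CONCLUSION

A second environment takes the optimization of stationary policies from linear programming to general real polynomial feasibility, however close the two environments are. Our results concern exact thresholds. They are compatible with the guarantees of Labbi et al. (2025), which hold up to an error controlled by heterogeneity, and they show what the objective can encode below that error. It would be interesting to know whether a similar copying inequality exists for two linear-quadratic systems sharing one feedback gain.

# Supplementary Materials

## A The Two Costs

**Proof of Lemma 4.1.** Let $\tau=\delta/4$. For each $(i,j)\in\mathcal I$, introduce positive variables $\xi^+_{ij},\xi^-_{ij},\xi^0_{ij}$, listing the $\xi^+_{ii}$ first. Impose

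$$2\xi^+_{ij}=\xi^+_{ii}+\xi^+_{jj},\qquad \xi^+_{ij}+\xi^-_{ij}=2,\qquad \frac1{\xi^+_{ij}}+\frac1{\xi^-_{ij}}=\frac2{\xi^0_{ij}}.\tag{3}$$

These equations are affine in $(\xi,\xi^{-1})$. Define $z_i=(\xi^+_{ii}-1)/\tau$ and $\ell_{ij}=\tau(z_i+z_j)/2$. For positive $\xi$, the equations (3) are equivalent to

$$\xi^\pm_{ij}=1\pm\ell_{ij},\qquad \xi^0_{ij}=1-\ell_{ij}^2.\tag{4}$$

Moreover, $\tau^2z_iz_j=2\ell_{ij}^2-\frac12(\ell_{ii}^2+\ell_{jj}^2)$, including when $i=j$. Under (4), every polynomial of the bounded system is therefore a rational affine function of $\xi$. Append the vanishing of these affine functions to (3), and let $f$ collect all the equations.

Every positive solution is given by (4) for some $z\in Z$. Conversely, if $z\in Z$, then $|\ell_{ij}|\le\tau<1$, so (4) defines a positive solution. This proves item 1.

Each coordinate of a solution is within $\tau$ of $1$, and its inverse is within $\tau/(1-\tau)\le\delta/3$ of $1$. This proves item 2. Multiplying $f$ by a small positive rational gives item 3 without changing its zeros. All numbers have polynomial bit length. ∎

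**Proof of Lemma 4.2.** Put

$$u_i=x_iy_i,\quad u_i'=x_i'y_i',\quad v_i=x_iy_i',\quad v_i'=x_i'y_i.$$

These numbers lie in $[0.81,1.21]$ and satisfy $u_iu_i'=v_iv_i'$. Let

$$E_i=(u_i-1)^2+(u_i'-1)^2+(v_i-1)^2+(v_i'-1)^2,\qquad E=\sum_iE_i.$$

*Bounding the copying terms.* We have

$$u-1-\log u=\int_1^u\frac{t-1}{t}\,dt,\qquad h_{\rm inv}(u)+\log u=\int_1^u\frac{t-1}{t^2}\,dt,$$

$$h_{\log}(u)+\log u=\int_1^u\frac{t-1}{t(2t-1)}\,dt.$$

On $[0.81,1.21]$ the three denominators lie in $(0,2]$, so each integral is at least $(u-1)^2/4$. Apply the first bound to $v_i,v_i'$, and the bound for $h$ to $u_i,u_i'$. The logarithms cancel because $u_iu_i'=v_iv_i'$, which leaves

$$v_i+v_i'-2+h(u_i)+h(u_i')\ge E_i/4.\tag{5}$$

*Bounding the distance between the copies.* Since $u_i-v_i'=y_i(x_i-x_i')$ and $v_i-u_i'=y_i'(x_i-x_i')$,

$$1.62\,(x_i-x_i')^2\le(u_i-v_i')^2+(v_i-u_i')^2\le2E_i.$$

The identities $u_i-v_i=x_i(y_i-y_i')$ and $v_i'-u_i'=x_i'(y_i-y_i')$ give the same bound for $y_i-y_i'$. Hence $\|\alpha-\alpha'\|^2\le3E$. The operator norm of $B$ is at most $1/4$, so

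$$\langle f(\alpha),f(\alpha')\rangle=\tfrac12\|f(\alpha)\|^2+\tfrac12\|f(\alpha')\|^2-\tfrac12\|B(\alpha-\alpha')\|^2\ge\tfrac12\|f(\alpha)\|^2-\tfrac3{32}E.$$

*Conclusion.* Summing (5) over $i$ and adding the last inequality yields

$$\Phi+\Psi_h\ge\tfrac18E+\tfrac12\|f(\alpha)\|^2\ge0.$$

If the left side vanishes, then $E=0$, so $x=x'$ and $y=y'=x^{-1}$. Also $f(\alpha)=0$, so $X\in\mathcal X$. Conversely, $\mathcal X$ lies in the box by Lemma 4.1, and every term of $\Phi$ and $\Psi_h$ vanishes on it. ∎

## B Discounted Values

**A two-step form of Φ.** Write $\alpha=\mathbf 1+\delta m$ and $\alpha'=\mathbf 1+\delta m'$, where $m'_l=m_{l'}$. Let $T$ be the permutation matrix exchanging the two halves of $\mathbb R^{2p}$, and set

$$w=\mathbf 1+B^{\mathsf T}f_0,\qquad G=T+B^{\mathsf T}B.$$

By Lemma 4.1, all entries of $B^{\mathsf T}f_0$ and $B^{\mathsf T}B$ have absolute value at most $1/16$. Thus $w_k\in[1/2,2]$ and $|G_{kl}/w_l|\le4$. Also $\|f_0\|^2\le1/16$. Expanding gives

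$$\Phi=\|f_0\|^2+\delta\langle w,m+m'\rangle+\delta^2m^{\mathsf T}Gm',$$

which we rewrite as

$$\Phi=\|f_0\|^2+\delta\sum_kw_km_k+\delta\sum_lw_lm_l'L_l,\qquad L_l=1+\delta\sum_k\frac{G_{kl}}{w_l}m_k.\tag{6}$$

We call $(s,t)$ a *block* if $s,t$ are the states of $(x_i,y_i)$ or of $(x_i',y_i')$. The $2p$ blocks partition the decision states, and $\Psi_h=\sum_{(s,t)}h(X_sX_t)$, where the sum is over blocks.

**Proof of Lemma 5.1.** We first specify the weights into states other than $\bot$. Unlisted weights are zero.

*Agent 1.* For $k,l\in U$, set

$$W_1(k,a,l')=\delta a\frac{G_{kl}}{w_l},\qquad W_1(l',a,\top)=-\lambda_1\delta^2aw_l,$$

$$W_1(k,a,\top)=-\lambda_1\delta\Big(\delta aw_k+\frac{\|f_0\|^2}{2p}\Big).$$

Equation (2) gives $D_1(k)=1$, and then $D_1(l')=L_l$. By (6), it gives $D_1(\top)=1-\lambda_1\delta\Phi$.

*Agent 2.* For each block $(s,t)$, set

$$W_2(s,a,s)=W_2(s,a,t)=W_2(t,a,t)=-\delta a,\qquad W_2(s,a,\top)=W_2(t,a,\top)=\lambda_2\delta^2a.$$

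At $s$ and $t$, equation (2) reads

$$D_2(s)=1-\delta m_sD_2(s),\qquad D_2(t)=1-\delta m_sD_2(s)-\delta m_tD_2(t).$$

The first equation gives $D_2(s)=1/X_s$. The second gives $X_tD_2(t)=D_2(s)$, so $D_2(t)=1/(X_sX_t)$. By the second equation again, the block contributes

$$\lambda_2\delta\big(\delta m_sD_2(s)+\delta m_tD_2(t)\big)=\lambda_2\delta\big(1-D_2(t)\big)=-\lambda_2\delta\,h_{\rm inv}(X_sX_t)$$

to $D_2(\top)$. Summing over blocks gives $D_2(\top)=1-\lambda_2\delta\Psi_{h_{\rm inv}}$.

*Row sums.* All the weights above have absolute value at most $4\delta$. Set $W_c(s,a,\bot)=-\sum_{t\ne\bot}W_c(s,a,t)$, which has absolute value at most $4N\delta$. No weight leaves $\top$ or $\bot$, so the computations above are unaffected. ∎

**Proof of Theorem 5.2.** The number $N$ does not depend on $\delta$, so we may choose $\delta=\gamma\varepsilon/(4N^2)\le1/10$. Apply Lemma 5.1 with $\lambda_1=\lambda_2=1$, and define

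$$P_c(t|s,a)=\frac1N+\frac{W_c(s,a,t)}\gamma.$$

Rows sum to one, and every entry is within $4N\delta/\gamma=\varepsilon/N$ of $1/N$. Since $\rho$ is uniform and $d_c^\pi$ has total mass one, (1) becomes

$$d_c^\pi(t)=\frac1N+\sum_{s,a}d_c^\pi(s)\,\pi(a|s)\,W_c(s,a,t).$$

Thus $Nd_c^\pi$ solves (2). As $J_c=d_c^\pi(\top)$, we obtain

$$J_1=\frac{1-\delta\Phi}N,\qquad J_2=\frac{1-\delta\Psi_{h_{\rm inv}}}N.$$

Lemma 4.2 gives the upper bound and its equality case. The minimum of two numbers is at most their average, and $J_1=J_2=1/N$ on $\Pi_Z$. Hence both problems with $\theta=1/N$ have a positive answer exactly when $Z\ne\emptyset$. This proves hardness.

For membership, quantify existentially over $\pi,d_1,d_2$. Impose the simplex constraints on $\pi$, equation (1) for each agent, and the threshold condition. The sentence has polynomial size, and it is correct because (1) has a unique solution. ∎

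## C Acyclic Environments

**Proof of Theorem 5.3.** Take $\delta=1/(16p)$ and $\theta=16^{-p}$. Add an initial state, at which the action has no effect. Make $\top$ and $\bot$ absorbing, with $\top$ the target. Order the decision states as

$$x_1,y_1,\dots,x_p,y_p,\ x_1',y_1',\dots,x_p',y_p'.$$

Both agents will move only forward in this order. All probability not assigned below goes to $\bot$.

*Agent 1.* From the initial state, move to each $k\in U$ with probability $\theta/p$, for a total of $2\theta$. Set

$$P_1(l'|k,a)=\frac1{8p}\Big(1+2p\,\delta a\frac{G_{kl}}{w_l}\Big),\qquad P_1(\top|l',a)=\frac12-\delta aw_l,$$

$$P_1(\top|k,a)=\frac12\Big(1-\sum_lP_1(l'|k,a)\Big)-\frac14\Big(\delta aw_k+\frac{\|f_0\|^2}{2p}\Big).$$

We check that these are valid probabilities. Since $|2p\delta G_{kl}/w_l|\le1/2$, the numbers $P_1(l'|k,a)$ are positive and their sum over $l$ is at most $3/8$. The first term of $P_1(\top|k,a)$ is therefore at least $5/16$, while the second has absolute value below $1/8$. Both $\top$ and $\bot$ thus receive nonnegative probability from $k$. Finally, $|\delta w_l|\le1/2$.

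Condition on entering $U$. State $l'$ is then visited with probability $L_l/(8p)$. The terms with coefficient $\frac12$ contribute exactly $\frac12$ to the probability of reaching $\top$. By (6), the remaining terms contribute

$$-\frac1{8p}\Big(\delta\sum_kw_km_k+\|f_0\|^2\Big)-\frac\delta{8p}\sum_lw_lm_l'L_l=-\frac\Phi{8p}.$$

Hence $J_1=\theta\,(1-\Phi/(4p))$.

*Agent 2.* From the initial state, move to the first decision state. For a block $(s,t)$, let $s^+$ be the first state of the next block, or $\top$ for the last block. Set

$$P_2(t|s,a)=\frac{1+\delta a}2,\qquad P_2(s^+|s,a)=\frac{2(1-\delta)(1+\delta a)-1}4,\qquad P_2(s^+|t,a)=\delta(1+a).$$

These numbers lie in $[0,0.55]$, $[0,0.25]$ and $[0,0.2]$ respectively, so the kernel is valid. The probability of passing from $s$ to $s^+$ is

$$\frac{X_s}2\,\delta(1+m_t)+\frac{2(1-\delta)X_s-1}4=\frac{2X_sX_t-1}4.$$

Multiplying over the $2p$ blocks gives $J_2=\theta\exp(-2\Psi_{h_{\log}})$.

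*Hardness.* We have $\min\{J_1,J_2\}\ge\theta$ if and only if $\Phi\le0$ and $\Psi_{h_{\log}}\le0$. By Lemma 4.2, this is equivalent to $\pi\in\Pi_Z$. This proves hardness for reachability.

For a finite horizon, assign time $0$ to the initial state, time $j$ to the $j$-th decision state, and time $4p+1$ to $\top$ and $\bot$. Route every transition that skips times through deterministic waiting states, indexed by destination and time. This adds $O(p^2)$ states. Take $H=4p+2$ and $r=\mathbf 1_\top$. Each decision state can now be visited at only one time, which is the same for both agents. Time-dependent policies therefore achieve exactly the pairs of values computed above.

*Membership.* For a finite horizon, quantify over the policy and each agent's state distribution at each time, and impose the forward equations.

For reachability in arbitrary environments, let $P_c^\pi$ be the induced Markov kernel. Quantify over $\pi$, functions $v_c:\mathcal S\to[0,1]$ with $v_c(\top)=1$, and ranks $\kappa_c:\mathcal S\to\mathbb R$. Require $\sum_s\rho(s)v_c(s)\ge\theta$. For each $s\ne\top$ with $v_c(s)>0$, require also that

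- $v_c(s)\le\sum_tP_c^\pi(t|s)v_c(t)$, and
- some $t$ satisfies $P_c^\pi(t|s)>0$, $v_c(t)>0$ and $\kappa_c(t)<\kappa_c(s)$.

If $\pi$ meets the threshold, the true reachability probabilities and the graph distances to $\top$ satisfy these conditions. Conversely, the ranks ensure that the chain almost surely leaves $\{s\ne\top:v_c(s)>0\}$. Until it does, $v_c$ evaluated along the chain is a bounded submartingale. By optional stopping, $v_c$ is at most the reachability probability. The same sentence handles a separate threshold for each agent. ∎

## D Two Discount Factors

**Proof of Theorem 5.4.** Membership follows as in Appendix B. For hardness, set

$$\Delta=\gamma_1\gamma_2(\gamma_2-\gamma_1),\qquad \delta=\frac{\Delta}{16N^2},\qquad \beta_c=\frac{\gamma_c+\gamma_c^2}2.$$

Apply Lemma 5.1 with $\lambda_c=1-\beta_c$. Define, entrywise,

$$e=\frac{\gamma_2^2W_1-\gamma_1^2W_2}\Delta,\qquad \bar e=\frac{\gamma_1W_2-\gamma_2W_1}\Delta.$$

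Then $\gamma_ce+\gamma_c^2\bar e=W_c$ for $c=1,2$. Both arrays have zero row sums, and their entries have absolute value at most $8N\delta/\Delta=1/(2N)$.

For each $t\in\mathcal S$, add a state $\bar t$ that moves to $t$ under both actions. For $s,t\in\mathcal S$, put

$$P(t|s,a)=\frac1{2N}+e(s,a,t),\qquad P(\bar t\,|s,a)=\frac1{2N}+\bar e(s,a,t).$$

This is a valid kernel. Let $\rho$ be uniform on $\mathcal S$, and let $r=\mathbf 1_\top$.

For $t\in\mathcal S$, write $\nu_c(t)=\sum_j\gamma_c^j\Pr(S_j=t)$. Eliminating the added states from the flow equations gives

$$\nu_c(t)=\frac1N+\sum_{s\in\mathcal S,\,a}\nu_c(s)\,\pi(a|s)\Big(\frac{\beta_c}N+W_c(s,a,t)\Big).$$

Summing over $t$ yields $\sum_t\nu_c(t)=1/\lambda_c$. It follows that $N\lambda_c\nu_c$ solves (2). With $\theta_c=1/(N\lambda_c)$, Lemma 5.1 gives

$$V_{\gamma_1}=\theta_1-\frac\delta N\Phi,\qquad V_{\gamma_2}=\theta_2-\frac\delta N\Psi_{h_{\rm inv}}.$$

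Take $\theta=\theta_1+\theta_2$. By Lemma 4.2, each of the two problems has a positive answer exactly when $Z\ne\emptyset$. ∎

## E Structure of Optimal Policies

**Proof of Corollary 6.1.** If $Z\ne\emptyset$, Theorem 5.2 shows that $\Pi_Z$ is the set of optimal policies for both criteria. It is homeomorphic to $Z$. For $i\le n$, the policy corresponding to $z$ plays $+1$ at the state of $x_i$ with probability $\frac12+\frac{z_i}8$.

1. Introduce a variable for each intermediate product in the defining polynomials. This gives a quadratic system whose zero set is the graph of a polynomial map on the original set. The graph is compact, so dividing all variables by a large integer $K$ gives a bounded system.

2. Let $g\in\mathbb Q[z]$ be the minimal polynomial of $\omega$. Choose rationals $b_1<\omega<b_2$ such that $[b_1,b_2]$ contains no other root of $g$. Apply the construction of item 1 to the set $\{(z,v):g(z)=0,\ v^2=(z-b_1)(b_2-z)\}$. This set is finite and nonempty, and $z=\omega$ on it.

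3. Use the equations $z_1^2=1/2$ and $z_{i+1}^2=z_i$ for $i<n$. This is a bounded system with $p=3n$, so $N=12n+2$. Its solutions have $z_n=\pm2^{-1/2^n}$. The inverse of this number is a root of $t^{2^n}-2$, which is irreducible by Eisenstein's criterion. ∎

**Proof of Proposition 6.2.** In each case the objective is continuous on a compact set of policies, so an optimal policy exists.

1. The objective is affine in each distribution $\pi_j(\cdot|s)$ when the others are fixed. These distributions can be moved to vertices one at a time without decreasing it. An optimal deterministic policy therefore exists and serves as a certificate.

2. Start from an optimal policy and fix all decision rules except the rule $\pi_j$ used at time $j$. Both values are affine in $\pi_j$, which ranges over a product of simplices. Intersect this polytope with the affine equation that keeps $J_1$ unchanged, and maximize $J_2$ at a vertex of the intersection. Such a vertex lies on a face of dimension at most one of the product. It therefore randomizes in at most one state, between two actions.

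   Doing this successively for all $j$ gives an optimal policy with at most $H$ real parameters. Guess the $H$ faces. What remains is a pair of multilinear inequalities on a cube of dimension at most $H$. Existential sentences with a fixed number of variables and bounded degree are decidable in polynomial time (Renegar, 1992).

3. Fix the policy outside one state $s$. Only row $s$ of the Bellman system $(I-\gamma P^\pi)V=r_c^\pi$ depends on $\pi(\cdot|s)$, and it does so affinely. By Cramer's rule, $J_1$ and $J_2$ are ratios of affine functions of $\pi(\cdot|s)$, with the same positive denominator $\det(I-\gamma P^\pi)$. Their sum is again such a ratio, so it attains its maximum at a vertex of the simplex. Treating the states in turn gives an optimal deterministic policy, which can be evaluated in polynomial time. ∎
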